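# A SHORT PROOF OF THE CONSISTENCY OF SMOOTHED FUNCTIONAL PRINCIPAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

Functional principal components can be smoothed by making them orthonormal in an inner product that includes a roughness penalty. Silverman (1996) proved that the resulting eigenvalues and, up to sign, eigenfunctions are strongly consistent as the smoothing parameter tends to zero. The theorem assumes independent identically distributed curves whose covariance is strictly positive-definite, with finite trace, simple eigenvalues and eigenfunctions of finite roughness. A short proof is given under the same assumptions, for any nonnegative quadratic penalty. All the components are treated at once by a single sum of squares of Hoffman–Wielandt type. No induction, smoothing operator or perturbation theorem is needed.

*AMS subject classifications.* Primary 62H25; secondary 62G20, 62R10.

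*Key words and phrases.* Bessel's inequality, consistency, functional data analysis, principal components, roughness penalty.

## 1. Introduction.

Consider a sample of curves $X_1(t),\ldots,X_n(t)$ from which the leading modes of variation of a stochastic process are to be estimated. The eigenfunctions of the sample covariance are consistent under mild conditions [Dauxois, Pousse and Romain (1982)], but they can be too rough to interpret. Rice and Silverman (1991) dealt with this by subtracting a roughness penalty from the sample variance. Silverman (1996) moved the penalty into the orthonormality constraints, and Theorem 1 of that paper establishes the consistency of the resulting method.

The original proof takes the components one at a time, carrying three convergence statements through an induction. Bali, Boente, Tyler and Wang (2011) extended the result to robust measures of scale, again component by component. A second line of work relates the method to the ordinary eigenproblem of a smoothed covariance operator. Qi and Zhao (2011) obtained existence results, rates and limit distributions, and Lakraj and Ruymgaart (2017) used perturbation theory to derive consistency and limit distributions in an abstract Hilbert space. Haghbin, Zhao and Maadooliat (2023) give the operator formulation, and a consistency theorem, for vector-valued curves. These papers contain much besides consistency, which is our only concern here.

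In this paper Silverman's theorem is proved, with its hypotheses and conclusions unchanged, directly from the definition of the estimates. The ingredients are classical. One is the dimension count behind the minimax principle [see Courant and Hilbert (1953)]. The other is the array of squared inner products between two orthonormal systems, used by Fan (1949) and by Hoffman and Wielandt (1953), from whom we also take the form of our sum of squares. Our observation is that this argument still works when the two systems are orthonormal in *different* inner products, provided the penalty is counted as weight placed on an extra eigenvalue equal to zero. There is then no need to convert one kind of orthogonality into the other.

Section 2 defines the estimates and describes the existing arguments more fully. The theorem is stated and proved in Section 3. In Section 4 we look at what the proof uses, and relax two of the assumptions.

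## 2. Notation and existing arguments.

Let $X$ be a process on a compact set $\mathcal I$, regarded as a random element of $L^2(\mathcal I)$, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of that space. As in Silverman (1996), the mean is taken to be known and equal to zero. The population and sample covariances are

$$\Gamma(s,t)=EX(s)X(t),\qquad \hat\Gamma(s,t)=n^{-1}\sum_{i=1}^n X_i(s)X_i(t),$$

and the same symbols denote the corresponding integral operators.

Let $\mathscr S$ be any linear subspace of $L^2(\mathcal I)$, and $[\cdot,\cdot]$ any symmetric nonnegative-definite bilinear form on $\mathscr S$. The standard example is $[f,g]=\int f''g''$. For $\alpha\ge0$ and $f,g$ in $\mathscr S$, put

$$(f,g)_\alpha=(f,g)+\alpha[f,g],\qquad \|f\|_\alpha^2=(f,f)_\alpha,$$

so that $\|f\|\le\|f\|_\alpha$. The estimates $\tilde\gamma_1,\tilde\gamma_2,\ldots$ are defined in turn: $\tilde\gamma_j$ is any maximizer of $(f,\hat\Gamma f)$ over the $f$ in $\mathscr S$ that satisfy

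$$\|f\|_\alpha=1\quad\text{and}\quad (f,\tilde\gamma_k)_\alpha=0\ \text{ for } k<j. \tag{1}$$

The definition presupposes that the maxima are attained; Section 4.1 shows that nothing depends on this. The estimated eigenvalues and the rescaled estimated eigenfunctions are

$$\tilde\lambda_j=(\tilde\gamma_j,\hat\Gamma\tilde\gamma_j)\ge0,\qquad \gamma_j^*=\tilde\gamma_j/\|\tilde\gamma_j\|.$$

The difficulty in proving consistency is that the constraints (1) involve both $\alpha$ and the earlier estimates. Silverman (1996) meets it with a lemma that compares, uniformly over the unit ball of $\|\cdot\|_\alpha$, the projection defined by the orthogonality constraints with its population counterpart. The lemma requires the earlier estimates to be consistent and their penalties to tend to zero, and this is the reason for the three-part induction.

The operator approach removes $\alpha$ from the constraints by a change of variable. In the shortest form known to us, it has five steps:

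1. Represent the penalty by a self-adjoint operator $Q$, and construct $S=(I+\alpha Q)^{-1/2}$. A form that is not closed needs further argument.
2. Identify $\tilde\gamma_j$ with $Sa_j$, where the $a_j$ are the eigenfunctions of $S\hat\Gamma S$.
3. Show that $S$ tends strongly to the identity, and use compactness and the law of large numbers to deduce that $S\hat\Gamma S\to\Gamma$ in norm.
4. Apply perturbation theorems for eigenvalues and for eigenvectors [see Hsing and Eubank (2015), Chapter 5].
5. Transfer the conclusion from $a_j$ back to $\gamma_j^*$.

The proof below shares the law of large numbers with both approaches, but needs neither the comparison of projections nor these operator constructions and theorems.

## 3. Consistency.

### 3.1. *The assumptions and the theorem.*

Let $X_1,X_2,\ldots$ be independent copies of $X$. The assumptions are those of Silverman (1996), Section 5.2.

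1. $\Gamma$ is strictly positive-definite and $\int\Gamma(s,s)\,ds<\infty$. By the spectral theorem, $L^2(\mathcal I)$ then has an orthonormal basis of eigenfunctions $\gamma_1,\gamma_2,\ldots$ of $\Gamma$, with summable eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$.
2. Every $\gamma_j$ belongs to $\mathscr S$.
3. The eigenvalues are distinct.

**THEOREM 1** [Silverman (1996)]. *Suppose that assumptions 1–3 hold and that $\alpha\to0$ as $n\to\infty$. Then, with probability 1, for every $j$,*

$$\tilde\lambda_j\to\lambda_j\quad\textit{and}\quad(\gamma_j^*,\gamma_j)^2\to1\qquad\textit{as } n\to\infty.$$

### 3.2. *Proof of Theorem 1.*

*Outline.* Each $\tilde\gamma_j$ divides one unit of weight among the true eigenfunctions and the penalty. Orthonormality prevents any eigenfunction from receiving more than one unit in total. Maximization makes the average eigenvalue under the weights of $\tilde\gamma_j$ asymptotically at least $\lambda_j$. Expanding a square shows that these two facts force the weight of $\tilde\gamma_j$ onto $\gamma_j$.

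*Preliminaries.* We use the strong law of large numbers [Mourier (1953)]: averages of independent copies of a random element $Y$ of a separable Hilbert space, with $E\|Y\|<\infty$, converge in norm to $EY$ with probability 1. Following Dauxois, Pousse and Romain (1982), apply it to $X(s)X(t)$ in $L^2(\mathcal I\times\mathcal I)$. The norm of this element is $\|X\|^2$, which has finite mean by assumption 1. Hence $\delta=\{\iint(\hat\Gamma-\Gamma)^2\}^{1/2}\to0$ with probability 1. Fix an outcome for which this holds; the rest of the proof is deterministic. By the Cauchy–Schwarz inequality,

$$|(f,\hat\Gamma f)-(f,\Gamma f)|\le\delta\quad\text{whenever }\|f\|\le1. \tag{2}$$

Put $\lambda_0=0$ and, for $j\ge1$, define

$$p_{j0}=\alpha[\tilde\gamma_j,\tilde\gamma_j],\qquad p_{jk}=(\tilde\gamma_j,\gamma_k)^2\ \text{ for } k\ge1,\qquad \mu_j=\sum_{k\ge0}\lambda_kp_{jk}.$$

Parseval's identity gives $\sum_{k\ge0}p_{jk}=\|\tilde\gamma_j\|_\alpha^2=1$ and $\mu_j=(\tilde\gamma_j,\Gamma\tilde\gamma_j)$. Therefore, by (2),

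$$|\tilde\lambda_j-\mu_j|\le\delta. \tag{3}$$

*Step 1: Orthonormality.* Fix $k,m\ge1$, and let $g=\sum_{j\le m}(\tilde\gamma_j,\gamma_k)\tilde\gamma_j$. Since the $\tilde\gamma_j$ are orthonormal for $(\cdot,\cdot)_\alpha$,

$$\sum_{j\le m}p_{jk}=(g,\gamma_k)\le\|g\|\le\|g\|_\alpha=\Big(\sum_{j\le m}p_{jk}\Big)^{1/2}.$$

Every partial sum is thus at most 1, and we have a form of Bessel's inequality,

$$\sum_{j\ge1}p_{jk}\le1\quad\text{for each }k\ge1. \tag{4}$$

*Step 2: Maximization.* The span of $\gamma_1,\ldots,\gamma_j$ is a $j$-dimensional subspace of $\mathscr S$. Let $r_j$ be the maximum of $[f,f]$ over the $f$ in this subspace with $\|f\|=1$; it is finite and does not depend on $n$. There are only $j-1$ orthogonality constraints in (1), so one such $f$ satisfies them all. For this function $(f,\Gamma f)\ge\lambda_j$, and $f/\|f\|_\alpha$ is a candidate in the maximization that defines $\tilde\gamma_j$. Using (2),

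$$\lambda_j-\delta\le(f,\hat\Gamma f)\le\tilde\lambda_j\|f\|_\alpha^2\le\tilde\lambda_j(1+\alpha r_j). \tag{5}$$

Since $\delta$ and $\alpha$ tend to zero, (5) and (3) give

$$\liminf_{n\to\infty}\mu_j\ge\lambda_j\quad\text{for each } j\ge1. \tag{6}$$

*Step 3: A sum of squares.* Define

$$D_j=\sum_{k\ge0}(\lambda_k-\lambda_j)^2p_{jk}=\sum_{k\ge1}\lambda_k^2p_{jk}-2\lambda_j\mu_j+\lambda_j^2.$$

Sum over $j$. By (4), the first term on the right contributes at most $\sum_k\lambda_k^2$. All the series converge, because $\sum_j\lambda_j<\infty$ and $0\le\mu_j\le\lambda_1$. Hence

$$\sum_{j\ge1}D_j\le2\sum_{j\ge1}\lambda_j(\lambda_j-\mu_j)\le2\sum_{j\ge1}\lambda_j\max(\lambda_j-\mu_j,0). \tag{7}$$

The $j$th term of the last series is at most $\lambda_j^2$, and tends to zero by (6). By dominated convergence the series tends to zero, and so $D_j\to0$ for every $j$.

Finally, let $d_j=\min_{k\ne j}|\lambda_k-\lambda_j|$, which is positive by assumption 3. The weights $p_{j0},p_{j1},\ldots$ sum to 1, so the inequalities of Jensen and Chebyshev give

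$$(\mu_j-\lambda_j)^2\le D_j\quad\text{and}\quad d_j^2(1-p_{jj})\le D_j. \tag{8}$$

The first inequality, with (3), shows that $\tilde\lambda_j\to\lambda_j$. The second, with $\|\tilde\gamma_j\|\le1$, shows that $1\ge(\gamma_j^*,\gamma_j)^2\ge p_{jj}\to1$. This proves Theorem 1. □

## 4. Some remarks on the argument.

### 4.1. *What the proof uses.*

Smoothing affects the argument only through the weight $p_{j0}$, the inequality $\|f\|\le\|f\|_\alpha$ and the factor $1+\alpha r_j$. The proof would be hardly any shorter for unsmoothed principal components, whereas the operator approach needs the perturbation theory of the unsmoothed case as one of its five steps.

Induction is avoided because Step 2 uses only the *number* of constraints in (1), and no information about the earlier estimates. The limit $\alpha[\tilde\gamma_j,\tilde\gamma_j]\to0$, which the original proof must establish at each stage in order to continue, is now a by-product, since $p_{j0}\le1-p_{jj}$.

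Step 3 has familiar relatives. When $\alpha=0$, $D_j$ is the squared residual $\|\Gamma\tilde\gamma_j-\lambda_j\tilde\gamma_j\|^2$, and the second part of (8) is the elementary one-vector case of the residual bound of Davis and Kahan (1970). The idea of bounding the error in the components by a shortfall in explained variance, as (7) does, also appears in the curvature lemma of Vu and Lei (2013).

Exact maximization is not needed. Suppose that each $\tilde\gamma_j$ satisfies (1) and comes within $1/n$ of the supremum. Such functions always exist, because $\mathscr S$ is infinite-dimensional and the supremum is finite. Then (5) holds with $\tilde\lambda_j+1/n$ in place of $\tilde\lambda_j$, and the rest of the proof is unchanged. In particular, if only the first $m$ maximizers exist or are computed, the sequence can be continued in this way, and the theorem holds for $j\le m$.

Because the proof works with one outcome at a time, $\alpha$ may also depend on the data, provided that $\alpha\to0$ with probability 1. Bali, Boente, Tyler and Wang (2011) allow the same freedom.

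### 4.2. *Rough eigenfunctions and repeated eigenvalues.*

Assumption 2 was used only in Step 2, and assumption 3 only in drawing conclusions from (8). Silverman (1996) remarked that the latter assumption could be removed. With the present proof, both can be relaxed in a few lines.

**THEOREM 2.** *Suppose that assumption 1 holds, that $\mathscr S$ is dense in $L^2(\mathcal I)$ and that $\alpha\to0$ as $n\to\infty$. Then, with probability 1, for every $j$,*

$$\tilde\lambda_j\to\lambda_j\quad\textit{and}\quad\sum_{k:\,\lambda_k=\lambda_j}(\gamma_j^*,\gamma_k)^2\to1\qquad\textit{as } n\to\infty.$$

PROOF. Fix $j$ and $\varepsilon>0$. The $j\times j$ matrix with entries

$$(g_k,\Gamma g_l)-(\lambda_j-\varepsilon)(g_k,g_l)$$

is positive-definite when $g_k=\gamma_k$ for all $k\le j$. By continuity and density, it is also positive-definite for some $g_1,\ldots,g_j$ in $\mathscr S$. These functions are therefore linearly independent, and $(f,\Gamma f)\ge(\lambda_j-\varepsilon)\|f\|^2$ on their span. Carrying out Step 2 in this span gives $\liminf\mu_j\ge\lambda_j-\varepsilon$. Since $\varepsilon$ is arbitrary, (6) holds, and it follows as before that $D_j\to0$ and $\tilde\lambda_j\to\lambda_j$.

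Now let $d_j$ be the infimum of $|\lambda_k-\lambda_j|$ over those $k\ge0$ with $\lambda_k\ne\lambda_j$. It is positive, because $\lambda_j>0$ and $\lambda_k\to0$. Chebyshev's inequality gives

$$1\ge\sum_{k:\,\lambda_k=\lambda_j}(\gamma_j^*,\gamma_k)^2\ge\sum_{k:\,\lambda_k=\lambda_j}p_{jk}\ge1-D_j/d_j^2\to1.\qquad\square$$

Under assumptions 1 and 3, density is also necessary for the conclusion of Theorem 1, since that conclusion places every member of the basis $\{\gamma_j\}$ in the closure of $\mathscr S$.
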